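# ON SEQUENCES AND PATHS IN THE THEOREM OF ARROW-BARANKIN-BLACKWELL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a locally convex space be ordered by a nonzero closed convex cone with bounded base. By a theorem of Fu, every efficient point of a weakly compact convex set is the limit of a net of positive proper efficient points. We ask when the net can be replaced by a path or by a sequence. In a Fréchet space, paths exist for all such sets if and only if there is a continuous norm $p$ such that every weakly null sequence with $p(x_k)\to0$ converges to zero. If not even a seminorm has this property, the positive proper efficient points can form a zero-dimensional dense subset of a contractible efficient set. In a Köthe co-echelon space of order $1<r<\infty$, sequences exist for all such sets if and only if the bounded sets of the space are metrizable. Neither criterion depends on the cone. In an uncountable product of nonzero spaces, sequences fail even for a compact convex set.

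**Keywords** Positive proper efficient point, Bounded base, Path connectedness, Sequential density, Fréchet space, Köthe co-echelon space.

**2020 MR Subject Classification** 46A55, 46A04, 52A07, 90C29.

Arrow, Barankin and Blackwell [1] showed in 1953 that the efficient points of a compact convex set in $\mathbb R^n$ can be approximated by minimizers of strictly positive functionals. Jahn [2] in 1988 and Petschke [3] in 1990 obtained norm approximation for weakly compact convex sets in normed spaces whose cone has a bounded base. In 1994, Fu [4] carried this result over to all Hausdorff locally convex spaces. Later work, such as [5], varied the hypothesis on the cone, and Daniilidis, De Bernardi and Miglierina [6] showed that it cannot simply be dropped.

The topology of these sets has also been studied. Peleg [7] proved in 1972 that the efficient set of a closed convex set in $\mathbb R^n$, ordered by the orthant, is contractible. In 2000, Zheng [8] gave a path connectedness theorem for positive proper efficient points in reflexive spaces and a connectedness theorem in locally convex spaces. Makarov and Rachkovski [9] proved that the efficient set of a compact convex set is arcwise connected when the closed cone has a base. In Banach spaces, De Bernardi and Veselý [10, 11] proved the path connectedness of support points and of domains of subdifferentials.

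In a normed space, the expansions of the cone used in the density proof are indexed by a positive number. In [4] they are indexed by the neighbourhoods of zero, so the approximating points form only a net. Is this a defect of the proof, or is something really lost on leaving normed spaces? Can the net be replaced by a sequence, or even by a continuous path? We have not found these questions in the literature. We settle the question of paths for all Fréchet spaces (Theorem 4) and the question of sequences for Köthe co-echelon spaces of order $1<r<\infty$ (Theorem 5). Paths can fail in $\mathbb R^{\mathbb N}$, and sequences can fail in an inductive limit of separable Hilbert spaces. The positive half of Theorem 4 adapts a known Banach space technique. The main work lies in the converse statements.

We begin by fixing the notation.

Throughout, $X$ is a real Hausdorff locally convex space and $C\ne\{0\}$ is a closed convex cone in $X$ with bounded base. Topological terms refer to the given topology of $X$, also called strong, unless the word "weak" is used. Let $C^*$ be the set of $f\in X^*$ with $f\ge0$ on $C$, and $C^\#$ the set of those with $f>0$ on $C\setminus\{0\}$. For nonempty $A\subset X$ put
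$$E(A,C)=\{x\in A: A\cap(x-C)=\{x\}\},$$
$$PS(A)=\{x\in A: f(x)=\min f(A)\text{ for some }f\in C^\#\}.$$
Then $PS(A)\subset E(A,C)$. We call $\bar x\in E(A,C)$ *accessible* if there is a continuous $\gamma:[0,1]\to X$ with $\gamma(0)=\bar x$ and $\gamma((0,1])\subset PS(A)$.

We use two results of Fu. By [4, Theorem 2], $PS(A)$ is dense in $E(A,C)$ whenever $A$ is weakly compact and convex. By [4, Theorem 1], there is $f_0\in X^*$ such that for each continuous seminorm $p$ some $c_p>0$ satisfies
$$f_0(c)\ge c_p\,p(c)\qquad(c\in C).\tag{1}$$
We fix $f_0$ and a vector $e\in C$ with $f_0(e)=1$.

In a Fréchet space we fix a fundamental sequence of seminorms $p_1\le p_2\le\cdots$, so that each $f\in X^*$ satisfies $|f|\le Mp_M$ for some integer $M$. We say that $X$ has *property* (W) if there is a continuous seminorm $p$ such that every weakly null sequence with $p(x_k)\to0$ converges to zero.

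We first construct paths. In Lemmas 1 and 2 and Theorem 1, $A$ is a nonempty weakly compact convex set. For $x\in A$ put
$$G(f,x)=f(x)-\min f(A),\qquad \rho(x)=\inf\{G(f,x):f\in f_0+C^*\}.$$

**Lemma 1.** *The function $\rho$ is nonnegative, bounded and upper semicontinuous on $A$, and it vanishes on $E(A,C)$.*

**Proof.** It is an infimum of nonnegative continuous functions, and $\rho\le G(f_0,\cdot)$. Let $\bar x\in E(A,C)$ and $\varepsilon>0$. The weakly compact convex set $\bar x-A$ contains $0$ and misses the closed convex set $C_\varepsilon=\{c\in C:f_0(c)\ge\varepsilon\}$. After separating and scaling, we have $f\in X^*$ with
$$\max f(\bar x-A)<\inf f(C_\varepsilon)=\varepsilon .$$
For $c\in C\setminus\{0\}$ we have $\varepsilon c/f_0(c)\in C_\varepsilon$, so $f(c)\ge f_0(c)$. Thus $f\in f_0+C^*$ and $G(f,\bar x)<\varepsilon$. ∎

The next lemma is a form of the parametric variational principle of Georgiev [12] and Veselý [11]. We include the short proof.

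**Lemma 2.** *Let $p$ be a continuous seminorm, $\delta>0$, and $Z$ a metrizable space. For $\zeta\in Z$ let $F_0(\zeta,\cdot)$ be a bounded continuous convex function on $A$, depending continuously on $\zeta$ in the uniform norm. Then there is a $p$-continuous map $\xi:Z\to A$ such that*
$$F_0(\zeta,\xi(\zeta))\le F_0(\zeta,y)+\delta p(y-\xi(\zeta))\qquad(\zeta\in Z,\ y\in A).\tag{2}$$

**Proof.** Suppose $F_n$ is defined and has the properties of $F_0$. Put $m_n(\zeta)=\min_AF_n(\zeta,\cdot)$. The open sets $\{\zeta:F_n(\zeta,a)<m_n(\zeta)+4^{-n}\}$, $a\in A$, cover $Z$. By convexity, a subordinate locally finite partition of unity gives a continuous $\xi_n:Z\to A$ with $F_n(\zeta,\xi_n(\zeta))\le m_n(\zeta)+4^{-n}$. Define
$$F_{n+1}(\zeta,y)=F_n(\zeta,y)+2^{-n-1}\delta p(y-\xi_n(\zeta)).$$
Then $m_{n+1}\le m_n+4^{-n}$. Omitting $\zeta$, we get
$$m_n+2^{-n-1}\delta p(\xi_{n+1}-\xi_n)\le F_{n+1}(\xi_{n+1})\le m_n+2\cdot4^{-n},$$
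so $p(\xi_{n+1}-\xi_n)\le2^{2-n}/\delta$.

Let $\xi(\zeta)$ be a weak cluster point of $(\xi_n(\zeta))$. As $p$ is weakly lower semicontinuous, $p(\xi-\xi_n)\to0$ uniformly, so $\xi$ is $p$-continuous. The functions $F_n$ converge uniformly to a function $F_\infty$ that is weakly lower semicontinuous in $y$. Hence $\xi(\zeta)$ minimizes $F_\infty(\zeta,\cdot)$. Since $F_\infty-F_0$ is $\delta$-Lipschitz in $y$ for $p$, (2) follows. ∎

**Theorem 1.** *Suppose a single continuous seminorm $p$ induces the topology of $A$. Then there is a continuous map*
$$H:(A\times(0,1])\cup(E(A,C)\times\{0\})\to E(A,C)$$
*with $H(x,0)=x$ and $H(x,t)\in PS(A)$ for $t>0$. Consequently every efficient point is accessible, and every set between $PS(A)$ and $E(A,C)$ is contractible.*

**Proof.** On the metrizable space $Z=A\times(0,1]$ define
$$R(x,t)=t+\sup\{\rho(x'):x'\in A,\ p(x'-x)<t\}.$$
This function is lower semicontinuous and exceeds $\rho(x)$. So each point of $Z$ has a neighbourhood on which $G(f,x)<R(x,t)$ for one fixed $f\in f_0+C^*$. As $G$ is convex in $f$, a locally finite partition of unity gives functionals $f_\zeta\in f_0+C^*$, $\zeta=(x,t)$, such that $G(f_\zeta,x)<R(\zeta)$ and $\zeta\mapsto f_\zeta|_A$ is continuous in the uniform norm.

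Apply Lemma 2 with $\delta=c_p/4$ and $F_0(\zeta,y)=f_\zeta(y)+2\delta p(y-x)$. The map $\xi$ is continuous, because $p$ induces the topology of $A$. Taking $y=x$ in (2) gives
$$\delta p(\xi(\zeta)-x)\le G(f_\zeta,x)<R(\zeta).\tag{3}$$
Also by (2), $-f_\zeta\le3\delta p$ on the convex set $A-\xi(\zeta)$. The Hahn–Banach sandwich theorem gives a linear $g$ with $|g|\le3\delta p$ and $g\ge-f_\zeta$ on that set. Thus $\xi(\zeta)$ minimizes $f_\zeta+g$ on $A$. By (1), $f_\zeta+g\ge f_0/4$ on $C$, so $\xi(\zeta)\in PS(A)$.

Put $H=\xi$ on $Z$ and $H(x,0)=x$. By Lemma 1, $R(x,t)\to0$ as $(x,t)\to(\bar x,0)$ with $\bar x\in E(A,C)$. So (3) shows that $H$ is continuous.

The path $H(\bar x,\cdot)$ shows that $\bar x$ is accessible. If $PS(A)\subset S\subset E(A,C)$, then $H$ joins the identity of $S$ to $H(\cdot,1)$ within $S$. The latter map is null-homotopic, since it factors through the convex set $A$. ∎

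We turn to the obstructions. The following construction allows us to treat an arbitrary cone $C$. Assume $\dim X\ge2$, fix a nonzero $h\in X^*$ with $h(e)=0$, and put
$$Y=\ker f_0\cap\ker h.$$
Let $K\subset Y$ be a nonempty weakly compact convex set such that $C\cup K$ does not span $X$. This condition is automatic in a non-normable Fréchet space, by Baire's theorem, since $C\cup K$ lies in the span of a bounded set.

The hyperplane $\{h=1\}$ spans $X$, so it contains a vector $d\notin\operatorname{span}(C\cup K)$. Subtracting a multiple of $e$, we arrange that $f_0(d)=0$. Let $\varphi:[0,1]\times K\to\mathbb R$ be bounded, convex, weakly lower semicontinuous, and Lipschitz in its first variable. Put
$$\Phi(u,z)=ud+z+(\varphi(u,z)-\sqrt u\,)e,$$
$$A=\{ud+z+te:\ u\in[0,1],\ z\in K,\ \varphi(u,z)-\sqrt u\le t\le\sup\varphi\}.\tag{4}$$
The set $A$ is convex and weakly compact, and it is compact if $K$ is. The quantities $u=h(x)$, $t=f_0(x)$ and $z=x-ud-te$ depend continuously on $x$.

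**Lemma 3.** *For the set* (4) *the following hold.*

(a) *Every point of $PS(A)$ is of the form $\Phi(u,z)$, where $u>0$ and $z$ minimizes $\varphi(u,\cdot)+f$ on $K$ for some $f\in X^*$.*

(b) *If $z$ minimizes $\varphi(u,\cdot)$ on $K$, then $\Phi(u,z)$ is efficient.*

(c) *Suppose $\varphi$ is continuous and*
$$|\varphi(u,z)-\varphi(u,z')|\le\tfrac12\sup_i|g_i(z-z')|\tag{5}$$
*for functionals $g_i\in X^*$ with $g_i(e)=0$ and $|g_i|\le f_0$ on $C$. Then $\Phi$ is a homeomorphism of $[0,1]\times K$ onto $E(A,C)$.*

**Proof.** Since $e\in C$, every efficient point has the form $\Phi(u,z)$. If it minimizes $f\in C^\#$, scaled so that $f(e)=1$, then $(u,z)$ minimizes
$$uf(d)+f(z)+\varphi(u,z)-\sqrt u.$$
The last term excludes $u=0$, and (a) follows.

Suppose $\Phi(u,z)-c=u'd+z'+t'e\in A$ with $c\in C$. The choice of $d$ forces $u'=u$. Hence
$$c=z-z'+f_0(c)e,\qquad f_0(c)\le\varphi(u,z)-\varphi(u,z').$$
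In case (b) this gives $f_0(c)\le0$. In case (c) it gives $f_0(c)\le\frac12\sup_i|g_i(c)|\le\frac12f_0(c)$. In both cases $c=0$. In case (c), $\Phi$ and its inverse are continuous. ∎

**Theorem 2.** *Let $X$ be a Fréchet space without a continuous norm. There is a compact convex set $A$ such that $E(A,C)$ is homeomorphic to the Hilbert cube, $PS(A)$ has infinitely many path components, and some efficient point is not accessible.*

**Proof.** Each $\ker p_n$ is infinite-dimensional. Otherwise, adding to $p_n$ the moduli of finitely many functionals would give a continuous norm. So we can choose inductively a nonzero $y_n\in Y\cap\ker p_n$ annihilated by $g_1,\dots,g_{n-1}$, and then $g_n\in X^*$ vanishing at $e,y_1,\dots,y_{n-1}$ but not at $y_n$. By (1) we may scale so that $|g_n|\le f_0$ on $C$ and $g_n(y_n)=1$. The set
$$K=\Big\{\sum_na_ny_n:0\le a_n\le1\Big\}$$
is a Hilbert cube with coordinates $a_n=g_n(z)$. Every $f\in X^*$ vanishes on all but finitely many $y_n$.

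Let $(q_n)$ be dense in $(0,1)$. For each $n$ take nondegenerate compact intervals $J_{n,1}<J_{n,2}<\cdots$ in $(0,q_n)$ converging to $q_n$. Take smooth functions $\theta_{n,k}:\mathbb R\to[0,1]$, equal to $1$ on $J_{n,k}$, whose supports are disjoint for fixed $n$. For $(u,a)\in[0,1]^2$ put
$$\psi_{n,k}(u,a)=c_{n,k}u^2+\begin{cases}(\theta_{n,k}(u)-a)_+,&k\text{ even},\\(\theta_{n,k}(u)+a-1)_+,&k\text{ odd}.\end{cases}$$
With $c_{n,k}=\max|\theta_{n,k}''|$, this is a maximum of two convex functions. Choose $w_{n,k}>0$ with $\sum w_{n,k}\le\frac12$, so small that
$$\varphi(u,z)=\sum_{n,k}w_{n,k}\psi_{n,k}(u,g_n(z))$$
converges uniformly and is Lipschitz in $u$. Then (5) holds. Define $A$ by (4). By Lemma 3(c), $E(A,C)$ is a Hilbert cube.

If $u\in J_{n,k}$, the only term of $\varphi(u,\cdot)$ that depends on $a_n$ is the one with index $(n,k)$. So if $f(y_n)=0$, every minimizer $z$ of $\varphi(u,\cdot)+f$ satisfies
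$$g_n(z)=1\ \ (k\text{ even}),\qquad g_n(z)=0\ \ (k\text{ odd}).\tag{6}$$

We claim that $h$ is constant on every path in $PS(A)$. Otherwise there is a path $\gamma$ in $PS(A)$ with $\alpha=h(\gamma(0))<\beta=h(\gamma(1))$. For $u\in[\alpha,\beta]$ let $\tau(u)$ be the first time at which $h\circ\gamma$ equals $u$. The function $\tau$ is increasing. By Lemma 3(a), $\gamma(\tau(u))=\Phi(u,z(u))$, where $z(u)$ minimizes $\varphi(u,\cdot)+f_u$ for some $f_u\in X^*$. The sets
$$U_M=\{u\in[\alpha,\beta]:f_u(y_n)=0\text{ for all }n\ge M\}$$
cover $[\alpha,\beta]$. By Baire's theorem, some $U_M$ is dense in an open interval.

Choose $n\ge M$ with $q_n$ in that interval, and choose $u_k\in U_M\cap J_{n,k}$ for all large $k$. The times $\tau(u_k)$ increase, so $\gamma(\tau(u_k))$ converges, and hence so does $z(u_k)$. This contradicts (6) and proves the claim.

Since $PS(A)$ is dense in $E(A,C)$, the set $h(PS(A))$ is dense in $[0,1]$. So there are infinitely many path components. Since $h>0$ on $PS(A)$, the claim also shows that no point $\Phi(0,z)$ is accessible. ∎

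The failure of (W) has a stronger effect. We first extract a biorthogonal system by the usual gliding hump argument.

**Lemma 4.** *Let $X$ be a Fréchet space without* (W). *There is a biorthogonal system $(y_{n,k},g_{n,k})_{n,k\ge1}$ in $Y\times X^*$ such that $g_{n,k}(e)=0$ and $|g_{n,k}|\le f_0$ on $C$, and such that for each $n$:*

(i) *$y_{n,k}\to0$ weakly and $p_n(y_{n,k})\to0$ as $k\to\infty$;*

(ii) *the family $\{g_{n,k}:k\ge1\}$ is equicontinuous.*

**Proof.** For each $n$ there is a weakly null sequence $(x^n_j)_j$ with $p_n(x_j^n)\to0$ that does not converge to zero. By passing to a subsequence and scaling, we obtain a continuous seminorm $r_n$ with $r_n\le f_0$ on $C$ and $r_n(x_j^n)\ge3$ for all $j$.

Start with the biorthogonal pairs $(e,f_0)$ and $(d_0,h)$, where $h(d_0)=1$ and $f_0(d_0)=0$. Treat the indices $(n,k)$ one at a time. Let $F$ be the span of the finitely many vectors already chosen, and $P$ the projection onto $F$ given by their functionals. Then $Px_j^n\to0$ as $j\to\infty$.

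The $r_n$-distance from $x_j^n$ to $F$ is at least $1$ for infinitely many $j$. Otherwise, as $F$ is finite-dimensional, there would be $w\in F$ with $\limsup r_n(x_j^n-w)\le1$ along a subsequence. Weak lower semicontinuity would give $r_n(w)\le1$, and so $\limsup r_n(x_j^n)\le2$ along that subsequence.

Choose such a $j\ge k$ with $p_k(Px_j^n)\le1/k$, and put $y_{n,k}=x_j^n-Px_j^n$. All earlier functionals vanish at this vector. The Hahn–Banach theorem gives $g_{n,k}$ with $|g_{n,k}|\le r_n$, $g_{n,k}|_F=0$ and $g_{n,k}(y_{n,k})=1$. All the assertions follow. ∎

**Theorem 3.** *Let $X$ be a Fréchet space without* (W). *There is a weakly compact convex set $A$ such that $E(A,C)$ is homeomorphic to an infinite-dimensional convex set, while its dense subset $PS(A)$ is zero-dimensional. The set $E(A,C)\setminus PS(A)$ is nonempty, and none of its points is accessible.*

**Proof.** Let $\Delta=\{b\in[0,1]^{\mathbb N}:\sum b_k\le1\}$ and $Q=[0,1]\times\Delta^{\mathbb N}$. The set $Q$ is convex, and it is compact and metrizable in the product topology. A point $a\in Q$ has one coordinate $a_0$ of *level* $0$, and coordinates $a_{n,k}$ of *level* $n$ for each $n\ge1$.

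Take the system of Lemma 4. We shall replace its rows by subsequences, one row at a time, which preserves all its properties. Once rows $1,\dots,m$ are fixed, put
$$T_ma=\sum_{n\le m}\sum_ka_{n,k}y_{n,k},\qquad\delta_{j,m}(a,b)=|a_0-b_0|+p_j(T_ma-T_mb).$$
The rows are weakly null, so $T_m$ is continuous from the product topology to the weak topology. Let $\mathcal O_m$ be the countable family of sets
$$\{a\in Q:\delta_{j,m}(a,b)>r\},\tag{7}$$
where $j\ge1$, $r>0$ is rational, and $b\in Q$ has rational coordinates, only finitely many of them nonzero. These sets are open in the product topology and depend only on the levels $\le m$. We enumerate each $\mathcal O_m$ as soon as it is defined.

Fix in advance pairs $(m_n,l_n)$ with $m_n<n$, in which every $(m,l)$ with $m\ge0$, $l\ge1$ occurs infinitely often. Put $w_0=1$. Suppose the levels below $n$ have been treated, and let $O_n$ be the $l_n$-th member of $\mathcal O_{m_n}$.

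Choose a product-continuous function $\eta\ge0$ of the levels below $n$ with $O_n=\{\eta>0\}$. By the Stone–Weierstrass theorem, for each $k\ge1$ there is a polynomial in finitely many coordinates of these levels that is $\ge1$ on $\{\eta\ge1/k\}$ and $\le0$ on $\{\eta\le1/(k+1)\}$. Composing with a smooth step function, we get a smooth $\chi_k$ with values in $[0,1]$, equal to $1$ on the first set and to $0$ on the second. Put $\chi_0=0$ and $\sigma_{n,k}=\chi_k-\chi_{k-1}$. If $\chi_k(a)>0$, then $\chi_l(a)=1$ for all $l>k$. Hence $(\sigma_{n,k}(a))_k\in\Delta$, and
$$\sup_k\sigma_{n,k}(a)\ge\tfrac12\ \ (a\in O_n),\qquad\sup_k\sigma_{n,k}(a)=0\ \ (a\notin O_n).\tag{8}$$

For $i=(n,k)$ let $\pi(i)$ be a finite set of indices of levels below $n$ that contains $0$ and all the variables of $\sigma_i$. For large $c_i$ the function
$$\psi_i(a)=|a_i-\sigma_i(a)|+c_i\sum_{j\in\pi(i)}a_j^2$$
is a maximum of two convex functions on $Q$. Choose $L_i\ge1$ with $0\le\psi_i\le L_i$ and
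$$|\psi_i(a)-\psi_i(a')|\le|a_i-a_i'|+L_i\max_{j\in\pi(i)}|a_j-a_j'|.$$
Define
$$w_i=2^{-n-k-3}L_i^{-1}\min_{j\in\pi(i)}w_j.\tag{9}$$
Finally, pass to a subsequence of row $n$ for which
$$p_n(y_{n,k})\le\frac{w_{n,k}}{2n}\le2^{-n}\qquad(k\ge1).\tag{10}$$
This completes the induction.

By (10), the maps $T_m$ converge uniformly to a map $T$, and $p_j(Ta-T_ma)\le2^{-m}$ for $j\le m$. So $K=T(Q)$ is a weakly compact convex subset of $Y$. By biorthogonality, $a\mapsto(a_0,Ta)$ identifies $Q$ with $[0,1]\times K$, and the product topology with the weak topology. Through this identification $Q$ also carries the strong topology, which is separable and metrizable.

The function $\varphi=\sum_iw_i\psi_i$ is convex and weakly continuous. By (9), $\sum_iw_iL_i\le\frac18$, so
$$|\varphi(a)-\varphi(a')|\le\tfrac14\sup_j|a_j-a'_j|.$$
Thus $\varphi$ is Lipschitz in $a_0$ and satisfies (5). Define $A$ by (4). By Lemma 3(c), $\Phi$ is a strong homeomorphism of $Q$ onto $E(A,C)$. Put
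$$D_M=\{a\in Q:a_{n,k}=\sigma_{n,k}(a)\text{ for all }n\ge M,\ k\ge1\}.$$
These sets are closed.

We show that $PS(A)\subset\Phi(\bigcup_MD_M)$. Let $\Phi(a)\in PS(A)$. By Lemma 3(a), $a$ minimizes $\varphi+f\circ T$ among the points with the same $a_0$, for some $f$ with $|f|\le Mp_M$. Fix $n\ge M$ and put
$$\varepsilon_k=|a_{n,k}-\sigma_{n,k}(a)|,\qquad s=\sum_kw_{n,k}\varepsilon_k.$$
Replace level $n$ of $a$ by $(\sigma_{n,k}(a))_k$. The new point lies in $Q$. The terms of $\varphi$ of lower level do not change, and the terms of level $n$ decrease by $s$ in total. By (9), a term with index $(m,l)$, $m>n$, increases by at most $2^{-m-l-3}s$, so all these terms increase by at most $s/8$. By (10), $f\circ T$ increases by at most $s/2$. Minimality forces $s=0$. Hence $a\in D_M$.

Next we show that $D_M$ is zero-dimensional in the strong topology. Every set $O$ of the form (7) equals $O_n$ for some $n\ge M$. By (8),
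$$O\cap D_M=\{a\in D_M:\sup_ka_{n,k}\ge\tfrac12\}.$$
By Lemma 4(ii), the function $\sup_ka_{n,k}$ is strongly continuous. So $O\cap D_M$ is strongly closed as well as open in $D_M$.

Given $a\in D_M$, $j\ge1$ and a rational $r>0$, choose $m\ge j$ with $2^{-m}<r$. Choose $b$ as in (7) with $\delta_{j,m}(a,b)\le r$, and let $O$ be the corresponding set. Then $D_M\setminus O$ is a closed and open neighbourhood of $a$ in $D_M$, and each of its points $a'$ satisfies
$$|a'_0-a_0|+p_j(Ta'-Ta)\le4r.$$
Thus $D_M$ is zero-dimensional.

A separable metrizable space that is a countable union of closed zero-dimensional subspaces is zero-dimensional [13, Theorem 1.3.1]. Hence $\bigcup_MD_M$ is zero-dimensional, and so is $PS(A)$. Every continuous map from $(0,1]$ to $PS(A)$ is therefore constant, so no point outside $PS(A)$ is accessible. The efficient points $\Phi(0,z)$ lie outside $PS(A)$ by Lemma 3(a). ∎

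We can now answer the question of paths.

**Theorem 4.** *Let $X$ be a Fréchet space and $C\neq\{0\}$ a closed convex cone with bounded base. The following are equivalent, where $A$ ranges over all nonempty weakly compact convex subsets of $X$.*

(i) *There is a continuous norm $p$ on $X$ such that every weakly null sequence with $p(x_k)\to0$ converges to zero.*

(ii) *For every $A$ there is a map $H$ as in Theorem 1.*

(iii) *For every $A$, all efficient points of $A$ are accessible.*

(iv) *For every $A$, the set $PS(A)$ is path connected.*

*If $A$ ranges only over the nonempty compact convex sets, each of* (ii)–(iv) *is equivalent to the existence of a continuous norm on $X$.*

**Proof.** Assume (i), and let $x_k,x\in A$ with $p(x_k-x)\to0$. Every weak cluster point $y$ of $(x_k)$ satisfies $p(y-x)=0$, so $x_k\to x$ weakly. By (i), $x_k\to x$ strongly. Thus $p$ induces the topology of $A$, and Theorem 1 gives (ii). The last paragraph of its proof shows that (ii) implies (iii) and (iv).

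If (i) fails, then $X$ lacks a continuous norm or lacks (W), since the sum of a continuous norm and a seminorm as in (W) satisfies (i). Theorem 2 or Theorem 3 then shows that both (iii) and (iv) fail.

On a compact set every continuous norm induces the topology. So the last assertion follows from Theorems 1 and 2. ∎

We pass to sequences. In metrizable spaces they exist by Fu's theorem, so the natural spaces to examine next are the duals of Fréchet spaces.

Let $1<r<\infty$, and let $v_1\ge v_2\ge\cdots$ be strictly positive functions on a countably infinite set. Let $X_n$ be the Banach space of functions $x$ with $\|x\|_n=\|v_nx\|_{\ell^r}<\infty$. The locally convex inductive limit $X=\operatorname{ind}_nX_n$ is the *Köthe co-echelon space* of order $r$. It is separable and reflexive, and each of its bounded sets is contained and bounded in some $X_n$ (see [14]). Metrizability of its bounded sets was characterized in terms of the weights by Bierstedt and Bonet [15]. What is new in the next theorem is the equivalence with (i). We write $1_J$ for the indicator function of $J$.

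**Theorem 5.** *Let $X$ be a Köthe co-echelon space of order $1<r<\infty$ and $C\ne\{0\}$ a closed convex cone with bounded base. The following are equivalent.*

(i) *For every weakly compact convex set $A$, each efficient point of $A$ is the limit of a sequence in $PS(A)$.*

(ii) *The bounded subsets of $X$ are metrizable.*

(iii) *For every $n$ and every sequence $(\varepsilon_l)$ of positive numbers, there is $k$ such that each of the functions $v_1/v_n,\ v_2/v_n,\dots$ is bounded away from zero on*
$$J_k=\{j:v_l(j)\ge\varepsilon_lv_n(j)\text{ for }l=1,\dots,k\}.$$

**Proof.** By Fu's density theorem, (ii) implies (i).

Assume (iii). Let $B_l$ be the unit ball of $X_l$, and fix $n$. Consider the countably many sets $J=J_k$ that arise from rational $\varepsilon_1,\dots,\varepsilon_k$ and on which each $v_l/v_n$ is bounded away from zero. For each of them, $\|x1_J\|_n$ is a continuous seminorm on $X$.

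Given an absolutely convex neighbourhood $U$ of zero, choose rational $\varepsilon_l>0$ with $2^{l+1}\varepsilon_lB_l\subset U$, and take $J=J_k$ from (iii). The complement of $J$ splits into $k$ sets, on the $l$-th of which $v_l<\varepsilon_lv_n$. So for $x\in B_n$,
$$x-x1_J\in\sum_{l\le k}\varepsilon_lB_l\subset\tfrac12U.$$
Hence $x\in U$ whenever $x\in B_n$ and $\|x1_J\|_n\le\varepsilon_n$. Applying this to differences, we see that countably many seminorms induce the topology of $\frac12B_n$. This proves (ii).

Suppose now that (iii) fails for some $n$ and $(\varepsilon_l)$. After a diagonal isomorphism we may assume $v_n=1$, and we write $\|\cdot\|=\|\cdot\|_n$. The sets $J_k$ decrease, and for each $k$ there is $l(k)$ with $\inf_{J_k}v_{l(k)}=0$. Choose pairwise distinct indices $j_{k,s}\in J_k$ $(k,s\ge1)$ with $v_{l(k)}(j_{k,s})\le4^{-s}$. Put
$$I_k=\{j_{k,s}:s\ge1\},\qquad Z=\ell^r\Big(\bigcup_kI_k\Big)\subset X_n.$$
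For $z\in Z$ put
$$z_k=z1_{I_k},\qquad\lambda_k(z)=\sum_s2^{-k-s}z(j_{k,s}).$$
Then $|\lambda_k(z)|\le2^{-k}\|z_k\|$. Testing on unit vectors shows that $\lambda_k$ is not $\|\cdot\|_{l(k)}$-bounded on $\ell^r(I_k)$. So on that space it agrees with no member of $X^*$.

Let $K=\{z\in Z\cap Y:\|z\|\le1\}$. It is weakly compact in $Z$, so the weak topologies of $Z$ and $X$ coincide on it. The set $C\cup K$ lies in some $X_m$. If $X_m=X$, the open mapping theorem would show that each $v_l/v_m$ is bounded away from zero. Then each $v_l$ would be bounded away from zero on $J_m$, which is false. So $C\cup K$ does not span $X$. Define $A$ by (4), with
$$\varphi(u,z)=\sum_k\Big[2^{-k}(\|z_k\|-ku)_++\lambda_k(z)\Big].$$
This function is convex and Lipschitz on $[0,1]\times Z$, so it has the required properties on $[0,1]\times K$. Since $\varphi(0,z)\ge0=\varphi(0,0)$, the point $\Phi(0,0)=0$ is efficient by Lemma 3(b).

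We claim that every $\Phi(u,z)\in PS(A)$ has $\|z\|=1$. Take $f$ from Lemma 3(a), and choose $k$ with $ku\ge1$. If $\|z\|<1$, then for all small $w\in\ell^r(I_k)\cap Y$ we have
$$z+w\in K,\qquad\varphi(u,z+w)=\varphi(u,z)+\lambda_k(w).$$
So $f+\lambda_k$ vanishes on $\ell^r(I_k)\cap Y$. Then $\lambda_k$ agrees on $\ell^r(I_k)$ with a linear combination of $f$, $f_0$ and $h$, a contradiction.

Suppose a sequence $\Phi(u_s,z^s)\in PS(A)$ converges to $0$. Then $u_s\to0$, $\varphi(u_s,z^s)\to0$, and $z^s\to0$ in $X$. In particular $z^s\to0$ weakly in $Z$, so $\sum_k\lambda_k(z^s)\to0$. The remaining terms of $\varphi$ are nonnegative, and therefore $\|z^s_k\|\to0$ for each $k$.

As $\|z^s\|=1$, there are $s_1<s_2<\cdots$ and finite sets $F_m\subset\bigcup_{k\ge m}I_k\subset J_m$ with $\|z^{s_m}1_{F_m}\|\ge\frac12$. Let $F=\bigcup_mF_m$. For each $l$, all but finitely many points of $F$ lie in $J_l$, so $\inf_Fv_l>0$. Thus $\|x1_F\|$ is a continuous seminorm on $X$. It is at least $\frac12$ at every $z^{s_m}$, which contradicts $z^s\to0$. So (i) fails. ∎

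In large products, no small net will do, even for compact sets. The device of favouring short supports in the next proof was suggested by the renormings of dense subspaces in [16].

**Theorem 6.** *Let $X=\prod_{i\in I}X_i$ be a product of uncountably many nonzero Hausdorff locally convex spaces, and $C\ne\{0\}$ a closed convex cone with bounded base. There are a compact convex set $A$ and a point $\bar x\in E(A,C)$ that lies in the closure of no subset of $PS(A)$ of cardinality less than $|I|$.*

**Proof.** Each member of $X^*$ depends on finitely many coordinates. Let $I'$ be $I$ with the coordinates of $f_0$ removed. For $i\in I'$ take a nonzero $\xi_i\in X^*$ depending only on the $i$-th coordinate. By (1), we may take it so small that $g_i=\xi_i-\xi_i(e)f_0$ satisfies $|g_i|\le f_0/2$ on $C$. Choose $y_i\in X_i$ with $\xi_i(y_i)=1$. The map
$$T(a,t)=(a_iy_i)_{i\in I'}+te$$
is linear and continuous from $\mathbb R^{I'}\times\mathbb R$ to $X$, with $f_0(T(a,t))=t$ and $g_i(T(a,t))=a_i$. The set
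$$S=\{(1_F,0):F\subset I'\}\cup\Big\{\Big(1_F,-\frac1{k+1}\Big):k\ge0,\ F\subset I',\ |F|\le k\Big\}$$
is compact. Put $A=T(\operatorname{cl}\operatorname{conv}S)$ and $\bar x=T(1_{I'},0)$.

Let $F_1\subset I'$ have $N$ elements. On $S$, and hence on its closed convex hull,
$$t+\frac1N\sum_{i\in F_1}(1-a_i)\ge-\frac1N.$$
Indeed, this is clear if $t\ge-1/N$. Otherwise $t=-1/(k+1)$ with $k+1<N$, and the average is at least $1-k/N\ge1/(k+1)$. If $\bar x-c=T(a,t)\in A$ with $c\in C$, then $t=-f_0(c)$ and $1-a_i=g_i(c)\le f_0(c)/2$. So $f_0(c)\le2/N$ for all $N$, and $c=0$. Thus $\bar x$ is efficient.

Let $f\in C^\#$ with $f(e)=1$. Then $f(T(a,t))=t+\sum_{i\in F_0}a_if(y_i)$ for a finite set $F_0\subset I'$. If $(1_F,t)\in S$ and $F\not\subset F_0$, then the point
$$\Big(1_{F\cap F_0},\ -\frac1{|F\cap F_0|+1}\Big)\in S$$
gives a strictly smaller value. By the theorems of Krein–Milman and Milman, the minimizers on $\operatorname{cl}\operatorname{conv}S$ form the closed convex hull of the minimizers on $S$. So they all have $a_i=0$ outside $F_0$.

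Thus only finitely many $g_i$ are nonzero at each point of $PS(A)$. On any set of fewer than $|I|$ such points, some $g_i$ vanishes identically, whereas $g_i(\bar x)=1$. ∎

We finish with concrete spaces.

Condition (i) of Theorem 4 holds in Banach spaces. It also holds in Fréchet–Montel spaces with a continuous norm, such as the Schwartz space and $C^\infty[0,1]$. For a reflexive Fréchet space it says that one continuous norm induces the topology of every bounded set, which is the local normability of Terzioğlu and Vogt [17].

Theorem 2 applies to $\mathbb R^{\mathbb N}$ and $C^\infty(\mathbb R)$. Theorem 3 applies to $L^2_{\rm loc}(\mathbb R)$ and to $L^2(\mathbb R)\cap H^1_{\rm loc}(\mathbb R)$. To see that (W) fails in these two spaces, use the sequences $b(s)\sin ks$ and $k^{-1}b(s)\sin ks$ respectively, where $b$ is a smooth bump supported far from the origin. The second space has a continuous norm. There paths exist for all compact convex sets, while $PS(A)$ is zero-dimensional and infinite for a suitable weakly compact convex set. In Theorems 2 and 3 the efficient set itself is contractible, so the obstruction comes entirely from linear scalarization.

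Finally, take the Köthe–Grothendieck weights on $\mathbb N\times\mathbb N$, namely $v_n(i,j)=1/j$ for $i<n$ and $v_n(i,j)=1$ for $i\ge n$. They violate condition (iii) of Theorem 5 with $n=1$ and all $\varepsilon_l=1$. With $r=2$ we obtain an inductive limit of separable Hilbert spaces in which, for every nonzero closed convex cone with bounded base, the nets in Fu's theorem cannot be replaced by sequences.
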